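# A Short Proof of the Redundancy Bound for Sequential Prediction via Alphabet Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the worst case redundancy bound of Begleiter and El-Yaniv for DECO, a predictor built from a hierarchy of binary Context Tree Weighting (CTW) predictors. The proof covers every decomposition tree, source and sequence, with the original constants. The most laborious ingredient, the guarantee for the Krichevsky–Trofimov estimator, comes down to one line of inequalities between binomial coefficients. We also shorten the analysis of Huffman decompositions. This lowers, from 118 to 71, the alphabet size from which the DECO bound is shown to beat the standard multi-alphabet CTW bound.

## 1. Introduction

A predictor with small log-loss is also a good lossless compressor. The *context tree weighting* (CTW) method of Willems et al. (1995) is such a predictor, and it has a guarantee on every individual sequence. For large alphabets, Tjalkens et al. (1994) and Volf (2002) proposed identifying each symbol through a series of binary questions, each predicted by its own CTW instance. This procedure is known as DECO.

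The main theorem of Begleiter and El-Yaniv (2006, Theorem 19) bounds the redundancy of DECO for an arbitrary tree of questions. Their proof has three substantial components:

1. The source is translated to the algorithm's tree by merging suffix sets, with an induction on the alphabet size.
2. CTW is expanded, by another induction, into a mixture over all suffix sets.
3. The estimator of Krichevsky and Trofimov (1981), or KT, is compared with the maximum likelihood, using gamma functions and the limits and second derivatives of two auxiliary functions.

Our contribution is a proof of the same theorem without these constructions. The translation becomes one formula for conditional probabilities. The mixture is bypassed by a known cancellation argument. The main simplification concerns KT, where we treat all source parameters at once. We never maximize the likelihood, and we also avoid the matching argument of the most elementary earlier proof known to us (see Section 5). Our tools are Vandermonde's identity, the inequality $\sqrt{pq}\le(p+q)/2$ and Jensen's inequality.

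We first fix some notation. The alphabet $\Sigma$ has $k\ge2$ symbols. Logarithms are binary, $\log 0=-\infty$ and $0^0=1$. We fix an order $D\ge0$ and an initial context $\mathbf x_{1-D}^0$. For a sequence $\mathbf x_1^n$, the context at time $t$ is $c_t=\mathbf x_{t-D}^{t-1}\in\Sigma^D$. The *point-wise redundancy* of an algorithm ALG relative to a source $P$ is

$$R_{\rm ALG}(\mathbf x_1^n,P)=\log P(\mathbf x_1^n)-\log P_{\rm ALG}(\mathbf x_1^n).$$

## 2. Preliminaries

This section defines the sources and the algorithm, in the setting of Begleiter and El-Yaniv (2006). Earlier proofs are discussed in Section 5.

### 2.1 Tree Sources

Arrange the strings in $\Sigma^{\le D}$ in a tree whose root is the empty string $\epsilon$, and in which the children of $s$ are the strings $\sigma s$, $\sigma\in\Sigma$. A *suffix set* $\mathcal S$ is the set of leaves of a subtree, rooted at $\epsilon$, in which every node has zero or $k$ children. Each $c\in\Sigma^D$ has exactly one suffix in $\mathcal S$. The number of nodes of the subtree is

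$$|\mathcal S|+\frac{|\mathcal S|-1}{k-1}=\frac{k|\mathcal S|-1}{k-1}.\tag{1}$$

A *tree source* attaches a distribution $P(\cdot|s)$ over $\Sigma$ to each $s\in\mathcal S$. We write $P(\cdot|c)$ for the distribution at the suffix of $c$, and set $P(\mathbf x_1^n)=\prod_t P(x_t|c_t)$. Two sources are *equivalent* if they give every sequence the same probability.

### 2.2 Decomposed Sources

A *decomposition tree* $T$ is a full binary tree whose leaves are the $k$ symbols. The letter $v$ always ranges over its $k-1$ internal nodes. Let $\Sigma_v$ be the set of symbols below $v$. The two children of $v$ split $\Sigma_v$ into parts $0_v$ and $1_v$.

**Definition 1 (Decomposed Source)** *A decomposed source $\mathcal T=(T,\{(\mathcal S_v,P_v)\})$ assigns to each $v$ a suffix set $\mathcal S_v$, and to each $s\in\mathcal S_v$ a distribution $P_v(\cdot|s)$ over $\{0_v,1_v\}$. For $\sigma\in\Sigma_v$, let $P_v(\sigma|c)$ be the probability of the part containing $\sigma$, at the suffix of $c$ in $\mathcal S_v$. Then*

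$$P_{\mathcal T}(\sigma|c)=\prod_{v:\,\sigma\in\Sigma_v}P_v(\sigma|c),\qquad P_{\mathcal T}(\mathbf x_1^n)=\prod_{t=1}^nP_{\mathcal T}(x_t|c_t).\tag{2}$$

The first product is the probability that a random walk down $T$ ends at $\sigma$, so it sums to one over $\sigma$. Thus, *a decomposed source is a tree source with suffix set $\Sigma^D$.*

### 2.3 The DECO Algorithm

The binary KT estimator gives probability $(r+\frac12)/(t+1)$ to an outcome seen $r$ times in $t$ trials. Since $\prod_{i=1}^a(i-\frac12)=(2a)!/(4^aa!)$, a string of $a$ zeros and $b$ ones receives probability

$$K(a,b)=\frac{(2a)!\,(2b)!}{4^m\,a!\,b!\,m!},\qquad m=a+b.\tag{3}$$

Fix a decomposition tree and a sequence $\mathbf x_1^n$. The *counter* of $v$ is $n_v=|\{t:x_t\in\Sigma_v\}|$. Among the times $t$ at which $s$ is a suffix of $c_t$, let $a_v(s)$ count those with $x_t\in0_v$, and let $b_v(s)$ count those with $x_t\in1_v$. Write $K_v(s)=K(a_v(s),b_v(s))$. The CTW predictor at $v$ maintains the positive numbers

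$$W_v(s)=\begin{cases}K_v(s),&|s|=D;\\[2pt] \frac12K_v(s)+\frac12\prod_{\sigma\in\Sigma}W_v(\sigma s),&|s|<D.\end{cases}\tag{4}$$

Its probability for the entire sequence of binary outcomes at $v$ is $W_v(\epsilon)$. DECO predicts a symbol by multiplying the binary predictions on the path to that symbol, so

$$P_{\rm DECO}(\mathbf x_1^n)=\prod_vW_v(\epsilon).\tag{5}$$

## 3. Redundancy Bounds for DECO

The main result of this section is Theorem 5. It is expressed through a source that has the same tree as the algorithm, and our first lemma supplies such a source.

**Lemma 2** *For every tree source with suffix set $\mathcal S$ and every decomposition tree $T$, there is an equivalent decomposed source with tree $T$ and all $\mathcal S_v=\mathcal S$. In particular, every decomposed source has an equivalent one with tree $T$.*

**Proof** Write $P(A|s)=\sum_{\sigma\in A}P(\sigma|s)$. For $s\in\mathcal S$ and $A\in\{0_v,1_v\}$, set $P_v(A|s)=P(A|s)/P(\Sigma_v|s)$, or $\frac12$ if the denominator vanishes. In both cases $P(A|s)=P(\Sigma_v|s)P_v(A|s)$. Applying this identity along the path from the root to $\sigma$ shows that the first product in (2) equals $P(\sigma|c)$. $\blacksquare$

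We now turn to the KT estimator. As in Willems et al. (1995), let

$$\gamma(x)=\begin{cases}x,&0\le x<1;\\ \frac12\log x+1,&x\ge1.\end{cases}$$

This function is continuous and increasing. It is concave because both pieces are concave and its slope drops from $1$ to $1/(2\ln2)$ at $x=1$.

**Lemma 3** *For all integers $a,b\ge0$ and every $\theta\in[0,1]$,*

$$\theta^a(1-\theta)^b\le2^{\gamma(a+b)}K(a,b).$$

**Proof** Let $m=a+b$ and $z=\theta^a(1-\theta)^b$. Both sides equal one if $m=0$, so assume $m\ge1$. Let $p_i=\binom mi\theta^i(1-\theta)^{m-i}$ for $0\le i\le m$. Whenever $0\le i,j\le m$ and $i+j=2a$,

$$p_ip_j=\binom mi\binom mjz^2\qquad\text{and}\qquad\binom mi\binom mj\le\binom ma^2.\tag{6}$$

The inequality holds because $i!\,j!\ge (a!)^2$ and $(m-i)!\,(m-j)!\ge (b!)^2$, the central binomial coefficient being the largest in its row. Therefore,

$$\binom{2m}{2a}z=\sum_{i+j=2a}\binom mi\binom mjz\;\le\;\binom ma\sum_{i+j=2a}\sqrt{p_ip_j}\;\le\;\binom ma,\tag{7}$$

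where the first step is Vandermonde's identity, the second is by (6), and the third uses $\sqrt{p_ip_j}\le(p_i+p_j)/2$ and $\sum_ip_i=1$. By (3) and (7),

$$\frac{K(a,b)}{K(m,0)}=\binom ma\Big/\binom{2m}{2a}\ \ge\ z.\tag{8}$$

Finally, the definition of the estimator gives

$$K(m,0)=\frac12\prod_{j=2}^m\Big(1-\frac1{2j}\Big)\ge\frac12\prod_{j=2}^m\sqrt{1-\frac1j}=\frac1{2\sqrt m}=2^{-\gamma(m)}.\tag{9}$$

Multiplying (8) by (9) proves the lemma. $\blacksquare$

**Remark 4** *After multiplication by $z$, inequality (7) says that, for any coin, $2a$ heads in $2m$ tosses are no more likely than $a$ heads in $m$ tosses.*

We can now prove Theorem 19 of Begleiter and El-Yaniv (2006). Any equivalent source is allowed in the statement, including the minimal one used in their paper.

**Theorem 5 (Begleiter and El-Yaniv)** *Apply DECO with any tree $T_{\rm DECO}$ to any sequence $\mathbf x_1^n$. Let $\mathcal T$ be any decomposed source, and let $\mathcal T'=(T_{\rm DECO},\{(\mathcal S_v,P_v)\})$ be any source equivalent to it; one exists by Lemma 2. Then $R_{\rm DECO}(\mathbf x_1^n,P_{\mathcal T})\le\sum_vR_v$, where*

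$$R_v=\begin{cases}\dfrac{|\mathcal S_v|}2\log\dfrac{n_v}{|\mathcal S_v|}+|\mathcal S_v|+\dfrac{k|\mathcal S_v|-1}{k-1},&n_v\ge|\mathcal S_v|;\\[8pt] n_v+\dfrac{k|\mathcal S_v|-1}{k-1},&0<n_v<|\mathcal S_v|;\\[8pt] 0,&n_v=0.\end{cases}\tag{10}$$

**Proof** Grouping the factors of (2) by node and suffix gives

$$P_{\mathcal T}(\mathbf x_1^n)=P_{\mathcal T'}(\mathbf x_1^n)=\prod_vZ_v,\qquad Z_v=\prod_{s\in\mathcal S_v}P_v(0_v|s)^{a_v(s)}P_v(1_v|s)^{b_v(s)}.$$

By (5), it suffices to show that $Z_v\le2^{R_v}W_v(\epsilon)$ for each $v$. If $n_v=0$, then $Z_v$ and all the numbers in (4) equal one, and the claim holds.

Suppose $n_v>0$. Let $L=|\mathcal S_v|$, and let $N=(kL-1)/(k-1)$ be the number of nodes in the tree of $\mathcal S_v$, as in (1). By (4),

$$W_v(s)\ge\tfrac12K_v(s)\ \text{ at its leaves},\qquad W_v(s)\ge\tfrac12\prod_\sigma W_v(\sigma s)\ \text{ at its internal nodes}.$$

Multiply these $N$ inequalities. Every $W_v(s)$ with $s\ne\epsilon$ occurs once on each side and cancels, leaving

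$$W_v(\epsilon)\ge2^{-N}\prod_{s\in\mathcal S_v}K_v(s).\tag{11}$$

The $L$ counts $m_s=a_v(s)+b_v(s)$, $s\in\mathcal S_v$, sum to $n_v$. Hence,

$$Z_v\le\prod_{s\in\mathcal S_v}2^{\gamma(m_s)}K_v(s)\le2^{L\gamma(n_v/L)}\prod_{s\in\mathcal S_v}K_v(s)\le2^{L\gamma(n_v/L)+N}\,W_v(\epsilon),$$

where the three steps use Lemma 3, Jensen's inequality and (11), respectively. The last exponent is exactly $R_v$ in both of the first two cases of (10). $\blacksquare$

This completes the proof of the main theorem. The remaining results are consequences of it.

### 3.1 Huffman Decompositions

Huffman's procedure starts with $k$ single-leaf trees, weighted by the symbol counts in $\mathbf x_1^n$, and repeatedly merges the two lightest trees. The weight of each merged tree is the counter of its root. As in the original analysis, we do not charge for describing the resulting tree.

**Lemma 6** *For $2\le j\le k$, the node $v$ created when $j$ trees remain satisfies $n_v\le2n/j$.*

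**Proof** The $j$ weights have average $n/j$, and the average of the two smallest is no larger. $\blacksquare$

For $n,L\ge1$, define

$$\begin{aligned}B&=\sum_{j=2}^k\left(\frac L2\log\frac{2n}{jL}+L+\frac{kL-1}{k-1}\right)\\&=\frac{(k-1)L}2\log\frac nL-\frac L2\log k!+\frac{(5k-3)L}2-1.\end{aligned}\tag{12}$$

**Corollary 7** *Let $P$ be a tree source with $L$ suffixes, and let $n\ge kL/2$. With the Huffman tree of $\mathbf x_1^n$, we have $R_{\rm DECO}(\mathbf x_1^n,P)\le B$.*

**Proof** By Lemma 2, Theorem 5 applies with all $|\mathcal S_v|=L$. Since $\gamma$ is increasing, the node of Lemma 6 contributes at most $L\gamma\big(\frac{2n}{jL}\big)+\frac{kL-1}{k-1}$. As $2n\ge jL$, this is the $j$th term of (12). $\blacksquare$

## 4. The Gap Revisited

Begleiter and El-Yaniv (2006, Theorem 26) compare two expressions for a tree source with $L$ suffixes. The first is the standard bound for multi-alphabet CTW,

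$$\bar R_{\rm CTW}=\frac{(k-1)L}2\log\frac nL+L\log k+\frac{kL-1}{k-1}.$$

The second sums the first case of (10) over the Huffman tree,

$$\bar R_{\rm HUFF}=\sum_v\left(\frac L2\log\frac{n_v}L+L+\frac{kL-1}{k-1}\right).$$

They show that $\bar R_{\rm HUFF}<\bar R_{\rm CTW}$ for $k\ge118$. Lemma 6 gives a wider range.

**Theorem 8** *If $k\ge71$ and $n,L\ge1$, then $\bar R_{\rm HUFF}\le B<\bar R_{\rm CTW}$.*

**Proof** The first inequality follows term by term from Lemma 6. For the second, (12) and $\frac{kL-1}{k-1}\ge L$ give

$$\bar R_{\rm CTW}-B>L\log k+\frac L2\log k!-\frac{5(k-1)L}2=\frac L2\log\frac{k^2\,k!}{32^{k-1}}.$$

The last fraction exceeds one at $k=71$, because $71^2\cdot71!>4\cdot10^{105}>2^{350}$. Replacing $k$ by $k+1$ multiplies it by more than $(k+1)/32>1$. $\blacksquare$

**Remark 9** *Like the original result, Theorem 8 compares bounds. It does not say which algorithm has the smaller loss on a given sequence.*

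## 5. Related Work

Theorem 5 and the notion of a decomposed source are due to Begleiter and El-Yaniv (2006), and we know of no other proof of the theorem. Lemma 2 uses the conditioning idea of their Lemma 15, which also appears in Ryabko and Astola (2005). Their converse construction, Lemma 16, becomes unnecessary once $\Sigma^D$ is allowed as the suffix set.

The separation of model cost from parameter cost, and the use of $\gamma$ with Jensen's inequality, come from Willems et al. (1995). Bounding the recursion directly, by keeping one summand at each node as in (11), is also their idea (see Willems et al., 1997). Kontoyiannis (2022) treats multi-alphabet CTW with more general weights.

The statement of Lemma 3 is due to Willems et al. (1995). Their proof substitutes the maximum likelihood parameter and uses calculus to show that a normalized ratio is monotone in the counts. Begleiter and El-Yaniv follow a multi-alphabet version of this argument, which they credit to Catoni (2004). Orabona and Pál (2016, Lemma 14) obtain a bound for real-valued counts from estimates of the gamma function.

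Two earlier arguments are closer to ours. The first goes back to Davisson et al. (1981) and is presented by Csiszár and Shields (2004). It compares $K(a,b)$ with the probability of a constant string, so inequality (8) and the plan of our Lemma 3 belong to that work. After maximizing over $\theta$, it writes both sides as products of $m$ fractions. It then counts the admissible partners of each factor and builds a one-to-one matching greedily.

The second is by Ryu and Wornell (2024, Lemma 8). In a study of confidence sequences, they prove a multinomial inequality that includes (7) at $\theta=a/m$, by considering two independent binomial variables with that parameter. Our use of Vandermonde's identity is an algebraic form of the same device.

What we add is the use of the midpoint inequality (6), a standard tool for log-concave sequences. It gives (7) directly for every $\theta$, including the boundary values and zero counts. No maximizer has to be located and no matching has to be built. We have not seen this proof of the KT bound elsewhere.

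Finally, Lemma 6 is an elementary property of Huffman's procedure, for which we claim no novelty. Glassey and Karp (1976) proved general optimality properties of Huffman trees for concave costs of the counters. We neither use nor reprove those results.

## 6. Concluding Remarks

The DECO bound follows from conditioning the source along the algorithm's tree, cancelling terms in the CTW recursion, and the binomial inequality (7). Each term of the bound can be read off the proof. A visited predictor pays at most one bit for each node of the source's suffix tree, and at most $\gamma(m)$ bits for a suffix seen $m$ times.

The brevity of Lemma 3 does not depend on the estimator being binary, as Appendix A shows. We do not claim that the threshold 71 is optimal, and a joint estimate of the Huffman counters may lower it.

## Appendix A. The KT Estimator over Larger Alphabets

This appendix is not needed for Theorem 5. It shows that the proof of Lemma 3 also yields the multi-alphabet guarantee stated as Theorem 7 in Begleiter and El-Yaniv (2006). Here the estimator gives probability $(r+\frac12)/(t+\frac k2)$ to a symbol seen $r$ times in $t$ trials. Let $K(\mathbf a)$ be its probability for a string with count vector $\mathbf a=(a_\sigma)$.

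**Lemma 10** *If $m=\sum_\sigma a_\sigma\ge1$, then every distribution $\theta$ over $\Sigma$ satisfies*

$$\prod_\sigma\theta_\sigma^{a_\sigma}\le k\,m^{(k-1)/2}K(\mathbf a).$$

**Proof** Let $z$ be the left-hand side. For count vectors $\mathbf i$ with total $m$, let $p_{\mathbf i}=\binom m{\mathbf i}\prod_\sigma\theta_\sigma^{i_\sigma}$ be the multinomial probabilities. If $\mathbf i+\mathbf j=2\mathbf a$, then $i_\sigma!\,j_\sigma!\ge(a_\sigma!)^2$ for every $\sigma$, so (6) holds with multinomial coefficients. Cutting a string of length $2m$ into halves gives $\binom{2m}{2\mathbf a}=\sum_{\mathbf i+\mathbf j=2\mathbf a}\binom m{\mathbf i}\binom m{\mathbf j}$, so (7) holds as well. The product of the estimator's denominators depends only on $m$, and hence

$$\frac{K(\mathbf a)}{K(m,0,\dots,0)}=\binom m{\mathbf a}\Big/\binom{2m}{2\mathbf a}\ge z.$$

Finally,

$$\frac1{K(m,0,\dots,0)}=k\prod_{j=2}^m\Big(1+\frac{k-1}{2j-1}\Big)\le k\prod_{j=2}^m\Big(\frac{2j}{2j-1}\Big)^{k-1}\le k\,m^{(k-1)/2},$$

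where the first inequality is Bernoulli's and the second follows from (9). $\blacksquare$
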